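# A Short Proof of the Consistency between Visibility and Temporal Homogeneity in Chaotic Probability Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fierens and Fine model a source of time series data by a set **M** of probability measures on a finite sample space. Their consistency theorem says that one source can look **temporally homogeneous** to any given finite family of selection rules while a second family makes all of **M** **visible**. This note gives a short, self-contained proof. A greedy algorithm spreads $N$ measures from **M** almost evenly along every long subsequence selected by the given rules, and Hoeffding's exponential bound does the rest.

For accuracy $0<\varepsilon<1/2$ and subsequence length $m$, the proof applies at every sample size $n\ge Nm/(1-2\varepsilon)$, where $N$ is the size of an $\varepsilon$-cover of **M**. It keeps the original confidence level, lowers the homogeneity tolerance from $6\varepsilon$ to $4\varepsilon$, and does not need the measures to be recursive.

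**Keywords**

sets of measures, chaotic probability, selection rules, multiplicative weights

## 1 Introduction

### 1.1 Orientation

In the model of Fierens and Fine [5], a source draws each outcome from a measure in **M** chosen according to the past. An observer tries to recover **M** from relative frequencies along subsequences. The main structural result of [5], its Theorem 4, shows how much depends on the observer's rules. For any finite family $\Psi_0$, there is a source in which $\Psi_0$ sees essentially one measure and another family $\Psi_1$ sees the whole of **M**.

The proof given here rests on one observation. Suppose that the source uses $N$ measures, and that each receives almost a $1/N$ share of every long subsequence selected by $\Psi_0$, and of the whole sequence. Then all the rules in $\Psi_0$ see nearly the same mixture, while the rule "select when the $i$th measure is in use" sees that measure alone. These shares can be guaranteed on every data sequence by always choosing the most neglected measure.

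### 1.2 Previous Work

The proof of Theorem 4 is omitted from [5], which refers to the thesis of Fierens [4]. The theory is developed further by Fierens, Rêgo and Fine [6]. I have not had access to these last two texts, so I cannot compare with them line by line or exclude overlap. The argument sketched in [5] is for its Theorem 5, which restricts $\Psi_0$ to rules of bounded memory and requires the probabilities of atoms to be bounded away from zero. It builds a Markov process with a unique stationary measure, interleaves independent copies of it, and uses two concentration estimates. The proof below needs no auxiliary process and uses one concentration estimate.

Balancing a sequence against selection rules goes back to Ville [11] and, for finite strings, to Kolmogorov [8]. Lieb, Osherson and Weinstein [9, Section 2] present a simple method for $t$ rules: alternate the symbols separately for each set of simultaneously active rules. Its error bound $2^t$ is uninformative once $t>\log_2 n$, whereas the confidence level in [5] accommodates exponentially many rules.

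I use instead the greedy potential method of Erdős and Selfridge [3], with weights of the kind that Blum and Mansour [2] use for time selection functions. The concentration argument is that of Hoeffding [7] and Azuma [1]. Neither technique is new; the contribution is the short route they give to the theorem. For infinite sequences, related results on precise non-stationary models that imitate imprecise ones are due to Persiau, De Bock and de Cooman [10].

### 1.3 Overview

Section 2 describes the greedy algorithm, whose analysis involves no probability. Section 3 proves the concentration bound and then the consistency theorem. Theorem 4 of [5] appears as Corollary 1. No result from the literature is assumed.

## 2 From the Rules to a Source

### 2.1 The Model

The notation follows [5]. Let $\mathbf X$ be a sample space with $\xi<\infty$ elements, and let $\mathbf X^*$ be the set of finite strings $x^n=(x_1,\dots,x_n)$, including the empty string $x^0$. Let $\mathbf M$ be a non-empty set of probability measures on $\mathbf X$. Distances between measures are given by

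$$d(\mu,\mu')=\max_{z\in\mathbf X}|\mu(z)-\mu'(z)|.$$

A function $F:\mathbf X^*\to\mathbf M$ defines a **process measure** $P$, under which $X_k$ has conditional law $\nu_k=F(X^{k-1})$ given the past. The set of these process measures is $\mathbf M^*$.

A **causal subsequence selection rule**, or simply a **rule**, is a computable function $\psi:\mathbf X^*\to\{0,1\}$. It selects time $k$ when $\psi(x^{k-1})=1$, so the number of times it selects up to $n$ is

$$\lambda_{\psi,n}=\sum_{k=1}^n\psi(x^{k-1}).$$

Write $\mathbf 1$ for the rule that selects every time, and $\|\Psi\|$ for the size of a family $\Psi$.

### 2.2 A Greedy Labelling

A **labelling** is a function $\ell:\mathbf X^*\to\{1,\dots,N\}$. It gives time $k$ the label $\ell(x^{k-1})$, which will name the measure used at that time. For a string $x^n$, let $c_{\psi,i}$ be the number of times $k\le n$ that are selected by $\psi$ and have label $i$.

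**Lemma 1 (Balance)** *Let $0<\varepsilon<1/2$ and $N\ge1$, and let $\Psi$ be a finite non-empty family of rules. There is a computable labelling such that, for every string $x^n$, every $\psi\in\Psi$ and every label $i$,*

$$\varepsilon^2\lambda_{\psi,n}\ge N\ln(N\|\Psi\|)\quad\Longrightarrow\quad c_{\psi,i}\ge(1-2\varepsilon)\frac{\lambda_{\psi,n}}{N}.$$

**Proof.** Fix a rational $\eta\in(0,1)$ with $(1-\eta)(1-\varepsilon^2/\eta)\ge1-2\varepsilon$. Any rational close enough to $\varepsilon$ will do, since $(1-\varepsilon)^2>1-2\varepsilon$. Given $x^n$ and the labels of times $1,\dots,n$, label time $n+1$ as follows.

1. Give each pair $(\psi,i)$ the weight $w_{\psi,i}=(1-\eta)^{c_{\psi,i}}\,(1-\eta/N)^{-\lambda_{\psi,n}}$.
2. Let $W_i$ be the sum of $w_{\psi,i}$ over the rules $\psi\in\Psi$ with $\psi(x^n)=1$.
3. Let $\ell(x^n)$ be the least $j$ that maximizes $W_j$.

The weights are rational, so $\ell$ is computable.

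In passing from $n$ to $n+1$, only the weights of rules with $\psi(x^n)=1$ change. Their total $W=\sum_iW_i$ becomes

$$\frac{W-\eta W_j}{1-\eta/N}\le W,$$

because $W_j\ge W/N$. The sum of all weights therefore never exceeds its initial value $N\|\Psi\|$. In particular, $w_{\psi,i}\le N\|\Psi\|$ at all times. Take logarithms, and use $u\le-\ln(1-u)\le u/(1-u)$ for $0<u<1$ and then the hypothesis on $\lambda_{\psi,n}$:

$$\frac{\eta}{1-\eta}\,c_{\psi,i}\ \ge\ \frac{\eta\lambda_{\psi,n}}{N}-\ln(N\|\Psi\|)\ \ge\ (\eta-\varepsilon^2)\frac{\lambda_{\psi,n}}{N}.$$

The choice of $\eta$ gives the claim. ∎

## 3 From the Source to Frequencies

### 3.1 Subsequence Analysis

When $\lambda_{\psi,n}>0$, the **empirical measure** and the **time average conditional measure** along $\psi$ are

$$\bar\mu_{\psi,n}(z)=\frac1{\lambda_{\psi,n}}\sum_{k=1}^n\psi(X^{k-1})I_{\{z\}}(X_k),\qquad \bar\nu_{\psi,n}(z)=\frac1{\lambda_{\psi,n}}\sum_{k=1}^n\psi(X^{k-1})\nu_k(z).$$

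On long subsequences the two are close.

**Lemma 2 (Faithfulness)** *For every $P\in\mathbf M^*$, every finite family of rules $\Psi$, and all $\varepsilon>0$ and $1\le m\le n$,*

$$P\big(\exists\,\psi\in\Psi:\ \lambda_{\psi,n}\ge m,\ d(\bar\mu_{\psi,n},\bar\nu_{\psi,n})\ge\varepsilon\big)\le2\xi\|\Psi\|\,\mathrm e^{-2\varepsilon^2m}.$$

**Proof.** Let $I$ be an indicator with mean $p$, and put $g(h)=\ln\mathrm E\,\mathrm e^{h(I-p)}$. Then $g(0)=g'(0)=0$ and $g''(h)=q(1-q)\le1/4$, where $q=p\mathrm e^h/(1-p+p\mathrm e^h)$. Hence $g(\pm4\varepsilon)\le2\varepsilon^2$.

Fix $\psi$, $z$ and a sign, and let

$$S=\pm\sum_{k=1}^n\psi(X^{k-1})\big(I_{\{z\}}(X_k)-\nu_k(z)\big).$$

The variable $Z=\exp(4\varepsilon S-2\varepsilon^2\lambda_{\psi,n})$ is a product of one factor for each time $k$. By the bound on $g$, each factor has conditional mean at most 1 given $X^{k-1}$, so $\mathrm EZ\le1$. If $\lambda_{\psi,n}\ge m$ and $S\ge\varepsilon\lambda_{\psi,n}$, then $Z\ge\mathrm e^{2\varepsilon^2m}$. By Markov's inequality this has probability at most $\mathrm e^{-2\varepsilon^2m}$. Sum over $\psi$, $z$ and the sign. ∎

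### 3.2 Visibility and Temporal Homogeneity

The two properties to be reconciled are those of Definitions 2 and 3 in [5].

**Definition 1 (Visibility)** *A process measure $P$ makes $\mathbf M$* **visible** *$(\Psi,\theta,\delta,m,n)$ if the following event has probability at least $1-\delta$: for every $\mu\in\mathbf M$, some $\psi\in\Psi$ satisfies $\lambda_{\psi,n}\ge m$ and $d(\bar\mu_{\psi,n},\mu)\le\theta$.*

**Definition 2 (Temporal Homogeneity)** *A process measure $P$ is* **temporally homogeneous** *$(\Psi,\theta,\delta,m,n)$ if the following event has probability at least $1-\delta$: all $\psi,\psi'\in\Psi$ with $\lambda_{\psi,n},\lambda_{\psi',n}\ge m$ satisfy $d(\bar\mu_{\psi,n},\bar\mu_{\psi',n})\le\theta$.*

### 3.3 Consistency of the Two Properties

**Theorem 1** *Suppose that every measure in $\mathbf M$ lies within distance $r$ of one of $\pi_1,\dots,\pi_N\in\mathbf M$. Let $0<\varepsilon<1/2$, and let $\Psi_0$ be a finite family of rules. There are a process measure $P\in\mathbf M^*$ and a family $\Psi_1$ of $N$ rules such that, for all $m\ge1$ and all $n\ge Nm/(1-2\varepsilon)$,*

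**(a)** *$P$ makes $\mathbf M$ visible $(\Psi_1,r+\varepsilon,\delta,m,n)$, and*

**(b)** *$P$ is temporally homogeneous $(\Psi_0,4\varepsilon,\delta,m,n)$,*

*where*

$$\delta=2\xi t\,\mathrm e^{-\frac{\varepsilon^2m^2}{2n}},\qquad t=\max\{\|\Psi_0\|,\|\Psi_1\|\}.\tag{1}$$

**Proof.** Let $\ell$ be the labelling given by Lemma 1 for $\Psi=\Psi_0\cup\{\mathbf 1\}$. Define $P$ and $\Psi_1=\{\psi_1,\dots,\psi_N\}$ by

$$F(x)=\pi_{\ell(x)},\qquad \psi_i(x)=1\iff\ell(x)=i\qquad(x\in\mathbf X^*).$$

The $\psi_i$ are computable. They are distinct, because Lemma 1 applied to $\mathbf 1$ shows that every label is used.

We may assume $\delta<1$, that is, $2\ln(2\xi t)<\varepsilon^2m^2/n$. Since $N\|\Psi\|\le t(t+1)\le(2\xi t)^2$ and $n\ge Nm$, it follows that $N\ln(N\|\Psi\|)\le\varepsilon^2m$. So Lemma 1 gives, on every data sequence and for every $i$,

$$\frac{c_{\psi,i}}{\lambda_{\psi,n}}\ge\frac{1-2\varepsilon}{N}\qquad\text{whenever }\psi\in\Psi\text{ and }\lambda_{\psi,n}\ge m.\tag{2}$$

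Also, for each of $\Psi_0$ and $\Psi_1$, the exceptional event in Lemma 2 has probability at most $2\xi t\,\mathrm e^{-2\varepsilon^2m}\le\delta$.

**(a)** Taking $\psi=\mathbf 1$ in (2) gives $\lambda_{\psi_i,n}=c_{\mathbf 1,i}\ge(1-2\varepsilon)n/N\ge m$. By construction, $\bar\nu_{\psi_i,n}=\pi_i$. Outside the exceptional event for $\Psi_1$, we therefore have $d(\bar\mu_{\psi_i,n},\pi_i)<\varepsilon$ for all $i$. Every $\mu\in\mathbf M$ is then within $r+\varepsilon$ of some $\bar\mu_{\psi_i,n}$.

**(b)** For $\psi\in\Psi_0$ with $\lambda_{\psi,n}\ge m$, write

$$\bar\nu_{\psi,n}(z)=\frac{1-2\varepsilon}{N}\sum_{i=1}^N\pi_i(z)+\sum_{i=1}^N\left(\frac{c_{\psi,i}}{\lambda_{\psi,n}}-\frac{1-2\varepsilon}{N}\right)\pi_i(z).$$

The first term does not depend on $\psi$. The second lies in $[0,2\varepsilon]$, since its coefficients are non-negative by (2) and sum to $2\varepsilon$. Any two such rules thus satisfy $d(\bar\nu_{\psi,n},\bar\nu_{\psi',n})\le2\varepsilon$. Outside the exceptional event for $\Psi_0$, their empirical measures differ by at most $\varepsilon+2\varepsilon+\varepsilon$. ∎

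The theorem of Fierens and Fine is the case $r=2\varepsilon$.

**Corollary 1 (Theorem 4 of [5])** *Let $\varepsilon>1/m$, and let $\Psi_0$ be a family of rules. Suppose that $\mathbf M$ is covered by $N$ open balls of radius $\varepsilon$, each containing a recursive measure from $\mathbf M$. Then there are $P\in\mathbf M^*$ and a family $\Psi_1$ such that, for all large enough $n$, $P$ makes $\mathbf M$ visible $(\Psi_1,3\varepsilon,\delta,m,n)$ and is temporally homogeneous $(\Psi_0,6\varepsilon,\delta,m,n)$, with $\delta$ as in (1).*

**Proof.** If $\Psi_0$ is infinite, then so is $\delta$ and nothing is asserted. If $\varepsilon\ge1/2$, both tolerances exceed 1, so any $P$ works with $\Psi_1=\{\mathbf 1\}$ and $n\ge m$. Otherwise, let $\pi_i$ be the given measure in the $i$th ball and apply Theorem 1 with $r=2\varepsilon$. ∎

### 3.4 Remarks on the Parameters

**Hypotheses.** Neither recursiveness nor the condition $\varepsilon>1/m$ was used. If the $\pi_i$ are recursive, then so is $P$, because $\ell$ is computable.

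**Growing $m$ and $\Psi_0$.** If $m$ is fixed and $n\to\infty$, the $\delta$ in (1) eventually exceeds 1. It therefore matters that Theorem 1 has an explicit threshold for $n$, which allows $m$ to grow linearly with $n$. The threshold does not involve $\Psi_0$, so the theorem can also be applied to a different family at each $n$, with $P$ and $\Psi_1$ depending on that family. When $m$ is proportional to $n$, this permits exponentially many rules while $\delta\to0$.

**Sharpness of the threshold.** Let $\mathbf M$ consist of $N$ distinct point masses. Visibility with tolerance $3\varepsilon$ and any $\delta<1$ requires a string in which each of $N$ symbols occurs at least $(1-3\varepsilon)m$ times. Thus $n\ge(1-3\varepsilon)Nm$, whatever the source and the rules. For these models the threshold is optimal up to a factor $1+O(\varepsilon)$.

**Other results of [5].** Lemma 2 implies Theorem 1 of [5], since $2m\ge m^2/(2n)$. Moreover, $\mathbf M$ is totally bounded, so the $\pi_i$ can be chosen with $r=\varepsilon$. For $\varepsilon<1/2$ and $n\ge Nm/(1-2\varepsilon)$, this gives the conclusion of Theorem 5 of [5], with tolerances $2\varepsilon$ and $4\varepsilon$, without its assumptions on memory and on atoms.

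## 4 Conclusions and Future Work

Visibility and temporal homogeneity both follow from the deterministic inequality (2). Applied to the whole sequence, it provides enough samples from each measure. Applied to the observer's rules, it forces them to see nearly the same mixture. Probability enters only in passing from conditional laws to observed frequencies.

The source constructed here evaluates every rule of $\Psi_0$ at every step. For simulation, it would be useful to know which very large families admit a cheaper balanced labelling.

## References

[1] AZUMA, K. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal 19* (1967), 357–367.

[2] BLUM, A., AND MANSOUR, Y. From external to internal regret. *Journal of Machine Learning Research 8* (2007), 1307–1324.

[3] ERDŐS, P., AND SELFRIDGE, J. L. On a combinatorial game. *Journal of Combinatorial Theory, Series A 14* (1973), 298–301.

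[4] FIERENS, P. I. *Towards a Chaotic Probability Model for Frequentist Probability*. PhD thesis, Cornell University, 2003.

[5] FIERENS, P. I., AND FINE, T. L. Towards a chaotic probability model for frequentist probability: The univariate case. In *Proceedings of the Third International Symposium on Imprecise Probabilities and Their Applications* (Lugano, 2003).

[6] FIERENS, P. I., RÊGO, L. C., AND FINE, T. L. A frequentist understanding of sets of measures. *Journal of Statistical Planning and Inference 139* (2009), 1879–1892.

[7] HOEFFDING, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58* (1963), 13–30.

[8] KOLMOGOROV, A. N. On tables of random numbers. *Sankhyā, Series A 25* (1963), 369–376.

[9] LIEB, E. H., OSHERSON, D., AND WEINSTEIN, S. Elementary proof of a theorem of Jean Ville. arXiv:cs/0607054, 2006.

[10] PERSIAU, F., DE BOCK, J., AND DE COOMAN, G. On the (dis)similarities between stationary imprecise and non-stationary precise uncertainty models in algorithmic randomness. arXiv:2204.09499, 2022.

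[11] VILLE, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
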